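# The optimal sample complexity of predicting arbitrary quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many experiments are needed to predict local properties of the output of an unknown $n$-qubit process, on average over any input distribution invariant under single-qubit Clifford gates. Huang, Chen and Preskill showed that $n^{\mathcal O(\log(1/\epsilon))}$ experiments suffice for mean squared error $\epsilon$. Let $\epsilon_k=\frac2\pi\arcsin(3^{-k})$. We prove that for every constant $\epsilon$ with $\epsilon_{k+1}<\epsilon<\epsilon_k$, the sample complexity is $n^k$ up to logarithmic factors. The upper bound is attained in polynomial time from random product inputs and randomized Pauli measurements. The lower bound holds for all adaptive protocols with entangled inputs and quantum memory. The proof rests on a monogamy theorem: the correlations carried by the subsets of qubits of any state are weakly majorized by those of a pure product state.

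## I. Introduction

Let $\mathcal E$ be an unknown $n$-qubit channel of arbitrary complexity. After experimenting with $\mathcal E$, a learner is asked to predict

$$\operatorname{tr}(O\,\mathcal E(\rho))$$

for new states $\rho$ and observables $O$. Huang, Chen and Preskill [1] discovered that this can be done efficiently when $O$ is a bounded-degree sum of few-body terms and the error is averaged over a locally flat distribution of states.

Their main theorem has two regimes. With $\mathcal O(\log n)$ experiments, the mean squared error is at most $\epsilon+\epsilon'\max(\|O'\|^2,1)$, where $O'$ is a low-weight truncation of $\mathcal E^\dagger(O)$. The norm of $O'$ can grow with $n$. For error $\epsilon$ on every channel, their proof uses $\mathcal O(n^{2\lceil\log_{1.5}(2/\epsilon)\rceil}\log n)$ experiments at constant $\epsilon$, with no attempt to optimize the exponent.

Later work improved the Bohnenblust–Hille constant behind the first regime [2], treated qudits [3], and studied noisy circuits [5]. Chen et al. [4] extended the bound $n^{\mathcal O(\log(1/\epsilon))}$ to general nonclassical product distributions. To our knowledge, the optimal exponent was not known even for uniformly random product inputs.

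In this work, we find the exponent. It is a step function of the error, with steps at

$$\epsilon_k=\frac2\pi\arcsin(3^{-k}),\qquad \epsilon_0=1,\quad \epsilon_1\approx0.2163,\quad \epsilon_2\approx0.0709,\quad \epsilon_3\approx0.0236,\quad \epsilon_4\approx0.0079 .$$

For $\epsilon_{k+1}<\epsilon<\epsilon_k$, the number of experiments needed is $n^k$ up to logarithmic factors. The table omits these factors.

| Error $\epsilon$ | $0.25$ | $0.1$ | $0.05$ | $0.01$ |
|---|---|---|---|---|
| Bound from the proof in [1] | $n^{12}$ | $n^{16}$ | $n^{20}$ | $n^{28}$ |
| Optimal bound (this work) | $1$ | $n$ | $n^2$ | $n^3$ |

In particular, the dependence on $\|O'\|$ in the logarithmic guarantee can be removed when the target error exceeds $\epsilon_1$, and cannot be removed when it is below $\epsilon_1$.

The lower bound already holds for product test states, so entangled test states do not increase the exponent. Truncation by Pauli weight does not show this, because an entangled state can have much stronger high-weight correlations than a product state. We prove that it can have them on only a few subsets of qubits.

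## II. Learning an unknown process

A distribution $\mathcal D$ on $n$-qubit states is *locally flat* if it is invariant under every single-qubit Clifford gate. An example is the uniform distribution $\mathcal D^0$ on products of single-qubit stabilizer states. A *bounded-degree observable* is a sum of terms on at most $\kappa$ qubits, with each qubit in at most $\kappa'$ terms. We regard $\kappa,\kappa'$ as constants and assume $n\ge2$.

A function $h$ is *$\epsilon$-accurate* if

$$\mathbb E_{\rho\sim\mathcal D}\,\big|h(\rho,O)-\operatorname{tr}(O\mathcal E(\rho))\big|^2\le\epsilon \tag{1}$$

for every locally flat $\mathcal D$ and every bounded-degree $O$ with spectral norm $\|O\|\le1$.

For a Pauli string $P$, let $\mathsf{dom}(P)$ be the set of qubits on which it acts nontrivially, and let $|P|=|\mathsf{dom}(P)|$. We expand observables as $u=\sum_Pu_PP$ and write $\langle u,v\rangle=\sum_Pu_Pv_P$ and $\|u\|_2^2=\langle u,u\rangle$. Thus $\|u\|_2\le\|u\|$. An observable is *homogeneous of degree $a$* if all its terms have weight $a$. The truncation of $u$ to weights at most $d$ is $u^{\le d}$.

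The *correlation weights* of a state are

$$\beta_S(\rho)=3^{-|S|}\sum_{P:\,\mathsf{dom}(P)=S}\operatorname{tr}(P\rho)^2,\qquad S\subseteq[n].$$

They are invariant under single-qubit unitaries, and a pure product state has $\beta_S=3^{-|S|}$. We abbreviate $\beta_{\mathsf{dom}(P)}$ to $\beta_P$ and define a linear map and a seminorm by

$$K_\rho P=\beta_P(\rho)P,\qquad \|u\|_\rho^2=\langle u,K_\rho u\rangle .$$

We use two results of Huang, Chen and Preskill.

**Fact 1** (Twirling [1, Appendix D.1]). *If $U$ is a product of independent uniformly random single-qubit Clifford gates, then $\mathbb E_U\operatorname{tr}(PU\rho U^\dagger)\operatorname{tr}(QU\rho U^\dagger)=\delta_{PQ}\beta_P(\rho)$. Moreover, $\beta_S(\rho)\le(2/3)^{|S|}$.*

**Fact 2** (Norm inequality [1, Corollary 4]). *A bounded-degree observable satisfies $\sum_Q|O_Q|\le C_0\|O\|$, where $C_0$ depends only on $\kappa,\kappa'$.*

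The object to be learned is $A=\mathcal E^\dagger(O)$, which has $\|A\|\le1$. Suppose an observable $B_\rho$ depends on $\rho$ only through its correlation weights. Then Fact 1 gives, for every locally flat $\mathcal D$,

$$\mathbb E_{\rho\sim\mathcal D}\big|\operatorname{tr}(B_\rho\rho)-\operatorname{tr}(A\rho)\big|^2=\mathbb E_{\rho\sim\mathcal D}\|A-B_\rho\|_\rho^2 . \tag{2}$$

## III. Algorithm for learning an unknown quantum process

We use the dataset $S_N(\mathcal E)$ of [1]. Experiment $\ell$ prepares $\rho_\ell\sim\mathcal D^0$, applies $\mathcal E$, and measures each qubit in a random Pauli basis, with outcome $\bigotimes_i|s_{\ell,i}\rangle$. Set

$$y_\ell(O)=\operatorname{tr}\Big(O\bigotimes_i\big(3|s_{\ell,i}\rangle\langle s_{\ell,i}|-I\big)\Big),\qquad \hat A_P=\frac1N\sum_{\ell=1}^N3^{|P|}\operatorname{tr}(P\rho_\ell)\,y_\ell(O).$$

Given $\rho_\ell$, the classical shadow estimate $y_\ell(O)$ has mean $\operatorname{tr}(A\rho_\ell)$ [6]. Hence $\mathbb E\hat A_P=A_P$.

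### A. ML algorithm

The algorithm has integer parameters $k,d,L$ and a tolerance $\eta$. Put $m=n^k$. Define the *disjoint product* bilinearly by $P\diamond Q=PQ$ when $P$ and $Q$ have disjoint domains, and $P\diamond Q=0$ otherwise. It is commutative and associative.

Given the $2d$-body reduced density matrices of $\rho$, the algorithm takes three steps.

1. **Shortlists.** Consider each set $T$ of at most $L$ qubits and each nonempty family $\mathcal S$ of subsets of $T$, all of size at most $d$. Give every $S'\subseteq[n]\setminus T$ with $|S'|\le d$ the score $\min_{S\in\mathcal S}\beta_{S\cup S'}(\rho)$. Keep the $Lm$ sets of highest score, or all sets if there are fewer, breaking ties lexicographically. The *shortlist* of $(T,\mathcal S)$ consists of the strings $P$ with $|P|\le d$ for which $\mathsf{dom}(P)\setminus T$ is kept.

2. **Atoms.** Consider homogeneous $u,v$ with $\|u\|_2,\|v\|_2\le1$ and total degree at most $d$. Call $u\diamond v$ an *atom* if each factor is supported on some shortlist, or if $v=I$ and $u$ has at most $m$ terms. Let $\mathcal B_L(\rho)$ be $L$ times the convex hull of the atoms.

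3. **Regression.** Find $\hat B_\rho\in\mathcal B_L(\rho)$ that minimizes $\|B\|_\rho^2-2\langle\hat A,K_\rho B\rangle$ to within $\eta$. Output $h(\rho,O)=\operatorname{tr}(\hat B_\rho\rho)$.

We also analyze a simpler predictor that is linear in $\rho$:

$$h_{\rm lin}(\rho,O)=\sum_{|P|\le d}\operatorname{sign}(\hat A_P)\,\big(|\hat A_P|-\tau\big)_+\operatorname{tr}(P\rho). \tag{3}$$

This is a soft-thresholding [7] variant of the algorithm in [1], which builds on [8].

### B. Rigorous guarantee

**Theorem 1** (Learning an unknown quantum process). *Fix an integer $k\ge0$ and $\epsilon>\epsilon_{k+1}$. There are constants $d,L,\eta$ such that, for every $n$-qubit channel $\mathcal E$, a dataset of size*

$$N=\mathcal O\Big(n^k\big[\log n\,\log^2(2n^k)+\log(1/\delta)\big]\Big)$$

*yields an $\epsilon$-accurate $h$ with probability at least $1-\delta$. Training and prediction take time polynomial in $n$ and $N$.*

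The next theorem shows that both the exponent and the thresholds are optimal.

**Theorem 2** (Sample complexity lower bound). *Let $1\le k\le n$, $0<\gamma<1$ and $\epsilon\le(1-\gamma)\epsilon_k$. Consider any quantum protocol that uses $\mathcal E$ at most $N$ times and outputs a classical description of a function $h$. There is a channel for which (1) holds, for the single choice $\mathcal D=\mathcal D^0$ and $O=Z_1$, with probability at most*

$$2^{N+1}\exp\Big(-\frac{\gamma^3\epsilon_k}{256}\binom nk\Big).$$

For constant $\epsilon\in(\epsilon_{k+1},\epsilon_k)$, the sample complexity therefore lies between $\Omega(n^k)$ and $\mathcal O(n^k\log^3n)$.

The constant $L$ in Theorem 1 comes from a compactness argument. We have no explicit bound on it, and it enters the exponent of the running time. The linear predictor has explicit parameters and also covers errors that shrink with $n$. Write $\binom n{\le k}=\sum_{i\le k}\binom ni$.

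**Theorem 3** (Explicit guarantee). *Let $k\ge0$ and $\epsilon>3^{-k-1}$, and set $d=3k+2$ and $\tau^2=(\epsilon-3^{-k-1})/(4\cdot3^d)$. With*

$$N=\frac{2^{\mathcal O(k+1)}}{\epsilon-3^{-k-1}}\binom n{\le k}\log(n/\delta)$$

*experiments, $h_{\rm lin}$ is $\epsilon$-accurate with probability at least $1-\delta$. The running time is $Nn^{\mathcal O(k+1)}$.*

The exponent in Theorem 3 is optimal for $3^{-k-1}<\epsilon<\epsilon_k$. With the best choice of $k$, it never exceeds the optimum by more than one.

## IV. Proof ideas

The proof has four parts, given in Appendices A–D.

### A. Monogamy of correlation weights

A GHZ state on $S$ has $\beta_S\ge\frac12(2/3)^{|S|}$ [9], so the bound in Fact 1 is nearly tight for a single set. Sums of correlations over all sets of one size are called sector lengths, and they obey monogamy bounds [10]. We need control over arbitrary families of sets, and we prove

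$$\sum_S\phi(\beta_S(\rho))\le\sum_S\phi(3^{-|S|}) \tag{4}$$

for every convex nondecreasing $\phi$ with $\phi(0)=0$. This already gives Theorem 3.

We measure one qubit at a time and condition on the outcome, a device used for monogamy in [11]. The result is a random injective map that encodes each strongly correlated set by a few of its own elements, much like a sample compression scheme [12].

### B. Approximating a bounded observable

We write the low-weight part of $A$ as a polynomial in a few single-qubit Pauli operators and a few *irreducible* observables, which behave like independent Gaussians. Such decompositions of classical polynomials are due to Kane [13] and De and Servedio [14]; see also [15]. The Gaussian behavior goes back to [16]. We prove the operator version that we need.

Call an irreducible observable *hidden* if no $\mathcal O(n^k)$ of its coefficients carry appreciable weight. Compression shows that each hidden factor reduces the correlation weight by a factor of $3^{-k-1}$. Borell's inequality [17] then bounds the contribution of the hidden factors by $\epsilon_{k+1}$, as in the proof of Majority is Stablest [18]. The significant part of the remainder is a combination of atoms, which we show by dependent random choice [19].

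### C. Learning the approximation

Each atom is a product of two vectors with $\mathcal O(n^k)$ nonzero entries. A restricted isometry estimate [20] controls the statistical error on all such products at once. The guarantee thus holds simultaneously for all input distributions.

### D. Optimality

The hard channel measures its input and outputs a smoothed sign of a random polynomial of degree $k$. By Gaussian concentration, any fixed predictor beats error $\epsilon_k$ by a constant margin with probability $\exp(-\Omega(n^k))$. Each use of the channel can at most double this bound.

## V. Outlook

At the threshold $\epsilon=\epsilon_k$ itself, our results place the exponent between $k-1$ and $k$ but do not determine it. A quantitative version of Appendix B would address this, and would make the running time in Theorem 1 explicit. Our lower bound uses channels that measure their input, so it remains open whether coherent access to a unitary process lowers the exponent.

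# Appendices

## Appendix A: Monogamy of correlation weights

### A.1 Definition and main theorem

**Definition 1** (Compression scheme). A compression scheme on a set $V$ is an injective map $\sigma$, defined on some family of subsets of $V$, such that $\sigma(S)\subseteq S$. Where $\sigma(S)$ is undefined, we set $|\sigma(S)|=\infty$.

**Theorem 4** (Compression of correlations). *Let $\rho$ be an $n$-qubit state and $J\subseteq[n]$. There are a random state $\omega$ on $J$ and random compression schemes $(\sigma_R)_{R\subseteq J}$ on $[n]\setminus J$, on a common finite probability space, such that*

$$\beta_{R\cup S}(\rho)\le\mathbb E\big[\beta_R(\omega)\,3^{-|\sigma_R(S)|}\big]\qquad\text{for all }R\subseteq J,\ S\subseteq[n]\setminus J .$$

### A.2 Corollaries of the main theorem

Take $J=\emptyset$. Jensen's inequality and injectivity give

$$\sum_S\phi(\beta_S)\le\mathbb E\sum_S\phi(3^{-|\sigma(S)|})\le\sum_S\phi(3^{-|S|}),$$

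which proves (4).

For general $J$, put $b_R=\mathbb E\beta_R(\omega)$. Since $\beta_R(\omega)\le1$, every integer $c\ge0$ satisfies

$$\beta_{R\cup S}(\rho)\le3^{-c}b_R+\Pr\big[|\sigma_R(S)|<c\big]. \tag{A1}$$

We will combine this with a counting bound. For any compression scheme and any fixed set $S$, injectivity gives

$$\#\big\{S':\ S'\cap S=\emptyset,\ \sigma(S\cup S')\text{ is defined},\ |\sigma(S\cup S')\cap S'|\le k\big\}\le2^{|S|}\binom n{\le k}. \tag{A2}$$

### A.3 Proof of Theorem 4

**Lemma 1** (Measuring one qubit). *For every state $\rho$ and qubit $i$, there is a measurement of qubit $i$ with finitely many outcomes such that the conditional state $\rho'$ of the other qubits satisfies, for all $S\not\ni i$,*

$$\beta_S(\rho)\le\mathbb E\beta_S(\rho'),\qquad \tfrac23\beta_S(\rho)+\beta_{S\cup\{i\}}(\rho)\le\mathbb E\beta_S(\rho').$$

*Proof.* Rotate qubit $i$ so that its Bloch vector lies on the $Z$ axis. Measure a uniformly random $p\in\{X,Y,Z\}$ on it, with outcome $z=\pm1$. For a string $P$ with domain $S$, let

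$$\xi=\operatorname{tr}(P\rho'),\qquad x=\operatorname{tr}(P\rho),\qquad c_p=\operatorname{tr}(p_iP\rho).$$

Then $\mathbb E[\xi\mid p]=x$ and $\mathbb E[z\xi\mid p]=c_p$. In particular, $x^2\le\mathbb E\xi^2$.

For $p=X,Y$, the variables $1$ and $z$ are orthonormal, so Bessel's inequality gives $x^2+c_p^2\le\mathbb E[\xi^2\mid p]$. For $p=Z$, we have $c_Z^2\le\mathbb E[\xi^2\mid p]$. Averaging yields

$$\tfrac23x^2+\tfrac13\sum_pc_p^2\le\mathbb E\xi^2 .$$

Sum both bounds over $P$ and divide by $3^{|S|}$. ∎

*Proof of Theorem 4.* We use induction on $n-|J|$. If $J=[n]$, take $\omega=\rho$ and $\sigma_R(\emptyset)=\emptyset$.

Otherwise, measure some $i\notin J$ as in Lemma 1, and apply the induction hypothesis to each conditional state. Mixing over outcomes gives $\omega$ and schemes $\sigma'_R$ such that

$$e_{R,S}:=\mathbb E\beta_{R\cup S}(\rho')\le\mathbb E\big[\beta_R(\omega)3^{-|\sigma'_R(S)|}\big]$$

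for all $S$ disjoint from $J\cup\{i\}$.

Fix $R,S$ and let $\lambda=\beta_{R\cup S}(\rho)/e_{R,S}\in[0,1]$, with $0/0=0$. Toss an independent coin.

- With probability $\lambda$, set $\sigma_R(S)=\sigma'_R(S)$ and $\sigma_R(S\cup\{i\})=\sigma'_R(S)\cup\{i\}$.
- Otherwise, leave $\sigma_R(S)$ undefined and set $\sigma_R(S\cup\{i\})=\sigma'_R(S)$.

If $\sigma'_R(S)$ is undefined, leave both values undefined. The map $\sigma_R$ is injective: deleting $i$ from a value recovers $\sigma'_R(S)$ and hence $S$, and the sets $S$ and $S\cup\{i\}$ never receive the same value.

The expectation required for $S$ is at least $\lambda e_{R,S}=\beta_{R\cup S}(\rho)$. By Lemma 1, the one required for $S\cup\{i\}$ is at least

$$(\lambda/3+1-\lambda)e_{R,S}=e_{R,S}-\tfrac23\beta_{R\cup S}(\rho)\ge\beta_{R\cup S\cup\{i\}}(\rho).\qquad∎$$

## Appendix B: Approximating a bounded observable

### B.1 Main theorem and basic tools

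Fix $k$ and $d$, and put $m=n^k$ and $t=3^{-k-1}$.

**Theorem 5** (Approximation by atoms). *For every $\eta>0$ there is an $L=L(k,d,\eta)$ with the following property. For every $n$, every state $\rho$, and every observable $A$ with $\|A\|\le1$, some $B\in\mathcal B_L(\rho)$ satisfies*

$$\|A^{\le d}-B\|_\rho\le\sqrt{\epsilon_{k+1}}+\eta .$$

We begin with two observations. Let $\mu_u(S)=\sum_{\mathsf{dom}(P)=S}u_P^2$. Suppose $u_1,\dots,u_l$ have total degree at most $D$, and let $\mathcal T$ be a family of $l$-tuples of pairwise disjoint sets. Expand $u_1\diamond\dots\diamond u_l$, and let $q$ be the sum of the terms whose tuple of domains lies in $\mathcal T$. Each string has at most $l^D$ factorizations, so Cauchy–Schwarz gives

$$\|q\|_2^2\le l^D\,(\mu_{u_1}\times\dots\times\mu_{u_l})(\mathcal T). \tag{B1}$$

Next, for $w\in[-1,1]^n$ define $\Lambda_wP=\big(\prod_{i\in\mathsf{dom}(P)}w_i\big)P$. This is a self-adjoint contraction, and $\Lambda_w(u\diamond v)=\Lambda_wu\diamond\Lambda_wv$. On $\rho\otimes\rho$, measure $\frac13(X\otimes X+Y\otimes Y+Z\otimes Z)$ on the two copies of each qubit. The outcomes $w_i\in\{\frac13,-1\}$ satisfy $\mathbb E\prod_{i\in S}w_i=\beta_S(\rho)$. Hence

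$$K_\rho=\mathbb E_w\Lambda_w . \tag{B2}$$

Each $\Lambda_w$ maps atoms to atoms, so $K_\rho$ maps $\mathcal B_L(\rho)$ into itself.

### B.2 Passing to a limit

Suppose Theorem 5 fails for some $\eta$. For each $j$, choose a counterexample $(n_j,\rho_j,A_j)$ with $L=j$. Fix a nonprincipal ultrafilter on the indices $j$.

In the rest of this appendix, limits and $o(1)$ refer to this ultrafilter, and statements about individual indices are meant for a set of indices in it. We usually omit $j$, and we write $K=K_\rho$. If a bounded quantity is $o(1)$ for every sequence of parameters, then it is $o(1)$ uniformly, as one sees by choosing near-maximizers.

Let $\mathcal H_a$ consist of the sequences of homogeneous degree-$a$ observables with bounded $\|\cdot\|_2$, modulo those with $\|\cdot\|_2=o(1)$. With the limiting inner product, this ultraproduct is a real Hilbert space. Let $\mathcal H$ be the algebraic direct sum of the $\mathcal H_a$. By (B1), the disjoint product is well defined and continuous in each degree.

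An element is *sparse* if it has a representative with $\mathcal O(m)$ terms. It is *spread* if $\max_i\mathrm{Inf}_i(u)=o(1)$, where $\mathrm{Inf}_i(u)=\sum_{S\ni i}\mu_u(S)$. Disjoint products of spread elements are spread, by (B1). Deleting the terms that meet a bounded set of qubits does not change a spread element of $\mathcal H$.

Let $\mathcal B\subseteq\mathcal H$ be the closure of the set of sequences that lie in $\mathcal B_L(\rho_j)$ for some $L$ independent of $j$. The set of atoms is symmetric and grows with $L$, so $\mathcal B$ is a linear space. It contains all sparse elements of degree at most $d$. It is invariant under $K$, and hence under continuous functions of $K$ by polynomial approximation.

To reach a contradiction, it suffices to find $B\in\mathcal B$ with

$$\lim\|A^{\le d}-B\|_\rho<\sqrt{\epsilon_{k+1}}+\eta. \tag{B3}$$

**Definition 2** (Irreducible, hidden and visible elements). Let $\mathcal P_1\subseteq\mathcal H_1$ be the closed span of the sequences of single-qubit Pauli operators. For $a\ge2$, let $\mathcal P_a\subseteq\mathcal H_a$ be the closed span of the products $u\diamond v$ of homogeneous elements of positive degree.

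An element of $\mathcal H_a$, with $a\ge1$, is *irreducible* if it is orthogonal to $\mathcal P_a$. An irreducible element is *hidden* if it is orthogonal to all sparse elements. It is *visible* if it is orthogonal to all hidden elements.

For hidden $g$, every family of $\mathcal O(m)$ sets has $\mu_g$-measure $o(1)$.

A *monomial* is a product $P\diamond g_1\diamond\dots\diamond g_l$, where $P$ is a sequence of Pauli strings of fixed weight and the $g_i$ are irreducible. Induction on $a$, using $\mathcal H_a=\mathcal P_a\oplus\mathcal P_a^\perp$, shows that monomials span a dense subspace of $\mathcal H_a$. It also shows that $\mathcal P_a$ is the closed span of the degree-$a$ monomials with $P\ne I$ or $l\ge2$.

### B.3 Irreducible elements behave like Gaussians

Write $u_{P|Q}=u_{PQ}$ if $P,Q$ have disjoint domains, and $u_{P|Q}=0$ otherwise. The adjoint of $q\mapsto g\diamond q$ is the map $\partial_g$ given by $(\partial_gq)_Q=\sum_Pg_Pq_{P|Q}$.

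**Lemma 2** (Product rules). *The ordinary operator product is well defined on the complexification of $\mathcal H$. If $g,g'$ are irreducible and $q,q'\in\mathcal H$, then $g$ is spread and*

$$\text{(a) } \partial_gg'=\langle g,g'\rangle I,\qquad \text{(b) } gq=g\diamond q+\partial_gq,\qquad \text{(c) }\partial_g(q\diamond q')=\partial_gq\diamond q'+q\diamond\partial_gq' .$$

*Proof.* Let $g$ have degree $a$. For $0<r<a$, consider the matrix $G_r=(g_{P|Q})_{|P|=r,\,|Q|=a-r}$. Since $\langle g,u\diamond v\rangle=u^{\mathsf T}G_rv$, irreducibility gives $\|G_r\|=o(1)$.

For $a\ge2$, each influence is the sum of the squared norms of three rows of $G_1$, so $g$ is spread. For $a=1$, this follows from the definition.

(a) This is immediate if $\deg g'\le\deg g$. Otherwise $\partial_gg'$ has positive degree, and $\|\partial_gg'\|_2^2=\langle g',g\diamond\partial_gg'\rangle=0$.

(b) Consider any $p,q\in\mathcal H$. In a product of two strings, cancel the part $C$ on which they carry the same nonidentity letters. This gives

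$$pq=\sum_{P,Q}c_{P,Q}\,PQ,\qquad c_{P,Q}=\sum_Cp_{P|C}\,q_{Q|C},$$

where $P,Q$ range over pairs that share no nonidentity letter at any qubit. Up to a phase, a string of weight $w$ equals $PQ$ for at most $4^w$ such pairs. Therefore any partial sum has squared norm $\mathcal O(\sum c_{P,Q}^2)$, with the sum taken over the pairs it contains. By Cauchy–Schwarz,

$$c_{P,Q}^2\le\Big(\sum_Cp_{P|C}^2\Big)\Big(\sum_Cq_{Q|C}^2\Big).$$

Thus $\|pq\|_2=\mathcal O(\|p\|_2\|q\|_2)$, and the product is well defined.

Now take $p=g$. Pairs with overlapping domains contribute $\mathcal O(\sum_i\mathrm{Inf}_i(g)\mathrm{Inf}_i(q))=o(1)$ to $\sum c_{P,Q}^2$, because $\sum_i\mathrm{Inf}_i(q)=\mathcal O(1)$. Pairs with $0<|P|<a$ contribute $\mathcal O(\max_r\|G_r\|^2)=o(1)$. The remaining pairs give $g\diamond q$ when $|P|=a$, and $\partial_gq$ when $P=I$.

(c) Let $g^Q$ be $g$ with the terms meeting $\mathsf{dom}(Q)$ deleted. The coefficient of $Q$ on the left side is

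$$\sum_{Q=Q_1\diamond Q_2}\ \sum_{P_1,P_2}g^Q_{P_1|P_2}\;q_{P_1|Q_1}\;q'_{P_2|Q_2}.$$

Since $g$ is spread and $|Q|$ is bounded, $\|g-g^Q\|_2=o(1)$ uniformly in $Q$. Replace $g^Q$ by $g$, and then use $\|G_r\|=o(1)$ to discard the terms in which both $P_1$ and $P_2$ differ from $I$. Each step changes the inner sum by at most

$$o(1)\Big(\sum_Pq_{P|Q_1}^2\Big)^{1/2}\Big(\sum_Pq_{P|Q_2}'^{\,2}\Big)^{1/2}.$$

The squares of these errors sum to $o(1)$ over $Q_1,Q_2$, and each $Q$ has boundedly many factorizations. The terms with $P_2=I$ and with $P_1=I$ give the two terms on the right side. ∎

Rules (a) and (c) give Wick's formula for irreducible elements:

$$\langle g_1\diamond\dots\diamond g_l,\ g'_1\diamond\dots\diamond g'_{l'}\rangle=\delta_{ll'}\sum_{\pi}\prod_i\langle g_i,g'_{\pi(i)}\rangle, \tag{B4}$$

where $\pi$ ranges over the permutations of $[l]$.

Fix a small $\zeta>0$, and approximate $A^{\le d}$ within $\zeta$ by finitely many monomials. Let $J$ be the union of the domains of their Pauli factors. It has constant size along the ultrafilter, so we identify it with a fixed register.

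Split each irreducible factor into its visible and hidden parts, and orthonormalize within each degree and type. This gives orthonormal elements $g_1,\dots,g_r$, each visible or hidden. Since they are spread, we may choose representatives that act trivially on $J$.

By (B4), the elements $P\diamond g^{\diamond\nu}/\sqrt{\nu!}$ are orthonormal, where $P$ is a string on $J$ and $\nu$ is a multi-index. Let $A'$ be the projection of $A^{\le d}$ onto their span. Then

$$\|A^{\le d}-A'\|_2\le\zeta,\qquad A'=\sum_P\sum_{l\ge0}P\diamond W_{P,l},$$

where $W_{P,l}$ collects the terms with exactly $l$ hidden factors. It has degree at most $d-|P|$.

**Lemma 3** (Gaussian model). *Let $x\in\mathbb R^r$ be a standard Gaussian vector, and call $x_i$ hidden if $g_i$ is hidden. There are square-integrable functions $F_P(x)$ with two properties.*

1. *For every state $\varphi$ on $J$, the function $F_\varphi=\sum_P\operatorname{tr}(P\varphi)F_P$ satisfies $|F_\varphi|\le1$ almost surely.*
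2. *The part $F_{P,l}$ of $F_P$ with Hermite degree $l$ in the hidden variables satisfies $\|W_{P,l}\|_2^2\le\mathbb EF_{P,l}^2$.*

*Proof.* Define a linear map on polynomials by $\iota(\mathrm{He}_\nu)=g^{\diamond\nu}$, where $\mathrm{He}_\nu$ are the monic Hermite polynomials. By (B4), it is an isometry for the Gaussian $L^2$ norm. Lemma 2 gives

$$g_i\,g^{\diamond\nu}=g^{\diamond(\nu+e_i)}+\nu_i\,g^{\diamond(\nu-e_i)},$$

which is the Hermite recurrence. Hence $\iota(x_if)=g_i\iota(f)$. By associativity, $\iota(ff')=\iota(f)\iota(f')$.

The functional $f\mapsto\lim\langle A,P\diamond\iota(f)\rangle$ has norm at most one, so it equals $\mathbb E[F_Pf]$ for some $F_P\in L^2$. The coefficients of $W_{P,l}$ are a subset of the normalized Hermite coefficients of $F_{P,l}$. This proves the second property.

For a real polynomial $f$, the operator $\varphi\otimes\iota(f)^2$ is positive semidefinite. Since $\|A\|\le1$,

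$$|\langle A,\varphi\otimes\iota(f)^2\rangle|\le\langle I,\varphi\otimes\iota(f)^2\rangle .$$

Expand $\varphi=2^{-|J|}\sum_P\operatorname{tr}(P\varphi)P$ and use $\iota(f)^2=\iota(f^2)$. In the limit, $|\mathbb E[F_\varphi f^2]|\le\mathbb Ef^2$. Polynomials are dense in Gaussian $L^4$, so this extends to indicator functions $f$. The first property follows. ∎

### B.4 Bounding the hidden part

Apply Theorem 4 to each $\rho_j$ with the set $J$. For a string $P$ on $J$, write $R=\mathsf{dom}(P)$ and $b_P=\lim\mathbb E\beta_R(\omega)$.

**Lemma 4** (Orthogonality and decay). *For continuous $\phi$ and $(P,l)\ne(P',l')$,*

$$\langle P\diamond W_{P,l},\ \phi(K)(P'\diamond W_{P',l'})\rangle=0 .$$

*For $l\ge1$, we have $\|P\diamond W_{P,l}\|_\rho^2\le b_Pt^l\|W_{P,l}\|_2^2$.*

*Proof.* If $P\ne P'$, the two observables involve different Pauli strings. Suppose $P=P'$.

For any sequence $w$, the map $\Lambda_w$ preserves $\mathcal P_a$ and the sparse elements. Being self-adjoint, it also preserves the irreducible, hidden and visible elements. By (B4), $\langle W_{P,l},\Lambda_wW_{P,l'}\rangle=0$ for $l\ne l'$, since every matching pairs some hidden factor with a visible one.

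The convergence is uniform in $w$. By (B2), every power of $K$ is an average of maps $\Lambda_w$. This proves orthogonality for polynomial $\phi$, and hence for continuous $\phi$.

For decay, consider a monomial $u_0\diamond u_1\diamond\dots\diamond u_l$ of $W_{P,l}$, where $u_1,\dots,u_l$ are hidden and $u_0$ is the product of the visible factors. Fix $\alpha>0$. Call a tuple of disjoint sets $(S_0,\dots,S_l)$ with union $S$ *bad* if $\beta_{R\cup S}>b_Pt^l+\alpha$.

By (A1), a bad tuple has $|\sigma_R(S)|<l(k+1)$ with probability at least $\alpha/2$. In that event, some $i\ge1$ has $|\sigma_R(S)\cap S_i|\le k$.

Fix $\sigma_R$, the index $i$, and all sets other than $S_i$. By (A2), only $\mathcal O(m)$ choices of $S_i$ have this property. Their $\mu_{u_i}$-measure is uniformly $o(1)$, because $u_i$ is hidden. Averaging shows that the bad tuples have product measure $o(1)$.

By (B1), the part of $P\diamond W_{P,l}$ on strings with correlation weight above $b_Pt^l+\alpha$ has norm $o(1)$. Let $\alpha\to0$. ∎

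**Lemma 5** (Gaussian noise stability). *Let $f$ be a function of standard Gaussian variables with $|f|\le1$, mean $\mu$, and degree-$l$ Hermite parts $f_l$. Then*

$$\frac t3\mu^2+\sum_{l\ge1}t^l\,\mathbb Ef_l^2\le\epsilon_{k+1}.$$

*Proof.* We may assume $|\mu|<1$. Borell's theorem [17, 18] states that, among $[-1,1]$-valued functions of mean $\mu$, the quantity $\sum_{l\ge0}t^l\mathbb Ef_l^2$ is maximized by $\operatorname{sign}(x_1-z)$, with $z$ chosen to match the mean. Differentiating the bivariate normal distribution function in its correlation evaluates this maximum. We obtain

$$\sum_{l\ge1}t^l\,\mathbb Ef_l^2\le\frac2\pi\int_0^t\frac{e^{-z^2/(1+s)}}{\sqrt{1-s^2}}\,ds\le\epsilon_{k+1}e^{-3z^2/4},$$

where we used $t\le\frac13$.

The square $[-|z|,|z|]^2$ has Gaussian measure $\mu^2$ and lies in a disc of measure $1-e^{-z^2}$. Hence $e^{-3z^2/4}\le(1-\mu^2)^{3/4}\le1-\frac34\mu^2$. Finally, $\frac34\epsilon_{k+1}\ge\frac{3t}{2\pi}\ge\frac t3$. ∎

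Apply Lemma 5 to $F_\varphi$ in the hidden variables, and average over the visible variables. Then take $\varphi=U\omega U^\dagger$ with $U$ as in Fact 1. Averaging over $U$ and $\omega$ removes the cross terms between different strings $P$. Passing to the limit and using Lemma 3 gives

$$\sum_Pb_P\Big(\frac t3\|W_{P,0}\|_2^2+\sum_{l\ge1}t^l\|W_{P,l}\|_2^2\Big)\le\epsilon_{k+1}. \tag{B5}$$

### B.5 Approximating the visible part

Let $\theta_P=b_Pt/3+\zeta$. Choose a continuous $\chi_P:[0,1]\to[0,1]$ that is zero on $[0,\theta_P]$ and one on $[\theta_P+\zeta,1]$.

**Lemma 6** (Covering by shortlists). *For every $P$, we have $\chi_P(K)(P\diamond W_{P,0})\in\mathcal B$.*

*Proof.* **Reduction to two cases.** The element $W_{P,0}$ is a combination of $I$, single visible elements, and products of at least two irreducible elements.

A visible $g$ of degree $a$ lies in the closure of $\mathcal P_a$ plus the sparse elements of degree $a$. So it can be approximated by a sparse element plus finitely many monomials, each with a nontrivial Pauli factor or at least two irreducible factors.

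Delete all terms that meet $J$ or the domain of one of these Pauli factors. This contraction fixes $g$, preserves sparsity, and removes the monomials with a nontrivial Pauli factor. The remaining monomials are products of two spread elements.

It therefore suffices to show $\chi_P(K)(P\diamond W)\in\mathcal B$ in two cases: $W$ is sparse, or $W=u\diamond v$ with $u,v$ spread, homogeneous and of positive degree. In both cases, all factors act trivially on $J$ and $\deg W\le d-|P|$. The sparse case follows from the invariance of $\mathcal B$. For the other case, normalize $\|u\|_2=\|v\|_2=1$.

**Common neighborhoods are small.** Form a graph on the subsets of $[n]\setminus J$ of size at most $d$. Join $S$ and $S'$ if they are disjoint and $\beta_{R\cup S\cup S'}>\theta_P$. By (A1) with $c=k+2$, every edge satisfies

$$\Pr\big[|\sigma_R(S\cup S')|\le k+1\big]\ge\zeta/2 .$$

Let $s=\lceil2^{d+2}/\zeta\rceil$, and take distinct vertices $S_1,\dots,S_s$. For a common neighbor $S'$, the expected number of indices $i$ with $|\sigma_R(S_i\cup S')|\le k+1$ is at least $2^{d+1}$.

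By injectivity, at most $2^d$ of these indices have $\sigma_R(S_i\cup S')\subseteq S'$. The others have $|\sigma_R(S_i\cup S')\cap S'|\le k$. Summing over $S'$ and applying (A2) shows that there are at most $s\binom n{\le k}=\mathcal O(m)$ common neighbors.

Take $T=J\cup S_1\cup\dots\cup S_s$ and $\mathcal S=\{R\cup S_i\}_{i\le s}$. The common neighbors are exactly the sets with score above $\theta_P$. Hence they are all kept when $L$ is a large enough constant.

**Boundedly many neighborhoods cover most edges.** Fix $\alpha\in(0,1)$. Call $S'$ *popular* if its neighborhood has $\mu_u$-measure at least $\alpha$.

Draw $s$ independent sets from $\mu_u$. They are distinct with probability $1-o(1)$, because $u$ is spread. So with probability at least $\alpha^s/2$, they are distinct and a given popular set is their common neighbor.

Repeat this $\lceil2\alpha^{-s}\ln(1/\alpha)\rceil$ times. For some outcome, the common neighborhoods of the tuples of distinct sets cover all popular sets except for $\mu_v$-measure $\alpha$. Let $v'$ be the restriction of $v$ to the covered domains. The edges whose second endpoint is not covered have $(\mu_u\times\mu_v)$-measure at most $2\alpha$.

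Construct $u'$ in the same way, with the roles exchanged. The multiplier $\chi_P(K)$ vanishes on terms that come from non-edges. So (B1) gives

$$\big\|\chi_P(K)\big(P\diamond u\diamond v-P\diamond u'\diamond v'\big)\big\|_2^2\le2^d\cdot4\alpha .$$

Split $u'$ and $v'$ into boundedly many pieces $u'_a$ and $v'_b$, each lying in one common neighborhood. Both $P\diamond u'_a$ and $v'_b$ are supported on shortlists, since $R\subseteq T$. Thus $P\diamond u'\diamond v'$ is a bounded sum of atoms, and its image under $\chi_P(K)$ lies in $\mathcal B$. Let $\alpha\to0$. ∎

### B.6 Proof of Theorem 5

Let $B=\sum_P\chi_P(K)(P\diamond W_{P,0})$, which lies in $\mathcal B$ by Lemma 6. For $x\in[0,1]$, we have $x(1-\chi_P(x))^2\le\theta_P+\zeta$. Lemma 4, inequality (B5), and $\|A'\|_2\le1$ give

$$\|A'-B\|_\rho^2\le\sum_P\Big(\big(\tfrac t3b_P+2\zeta\big)\|W_{P,0}\|_2^2+\sum_{l\ge1}b_Pt^l\|W_{P,l}\|_2^2\Big)\le\epsilon_{k+1}+2\zeta .$$

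Hence $\|A^{\le d}-B\|_\rho\le\zeta+\sqrt{\epsilon_{k+1}+2\zeta}$. For small $\zeta$, this establishes (B3), which contradicts the choice of counterexamples. ∎

## Appendix C: Learning from randomized experiments

### C.1 Uniform estimation of sparse products

We use the following result.

**Fact 3** ([20, Theorem 1.1]). *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi\in\mathbb R^D$ with $\|\xi\|_\infty\le M$. Let $\mathcal F\subseteq\{f:\|f\|_1\le\sqrt s\}$ and $0<\alpha<c_2$, and suppose*

$$N\ge c_0M^2\alpha^{-2}s\log(eD)\log^2(sM^2/\alpha).$$

*Then, with probability at least $1-2\exp(-\alpha^2N/(sM^2))$,*

$$\sup_{f\in\mathcal F}\Big|\frac1N\sum_\ell\langle f,\xi_\ell\rangle^2-\mathbb E\langle f,\xi\rangle^2\Big|\le c_1\alpha\Big(1+\sup_{f\in\mathcal F}\mathbb E\langle f,\xi\rangle^2\Big).$$

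**Lemma 7** (Uniform estimation). *Fix $k,d,L,\eta$, and let $N$ be as in Theorem 1 with a large enough constant. With probability at least $1-\delta$, we have $|\langle\hat A-A,B\rangle|\le\eta$ for all bounded-degree $O$ with $\|O\|\le1$, all $\rho$, and all $B\in\mathcal B_L(\rho)$.*

*Proof.* Each factor of an atom has at most $s=4^L3^dLm$ terms. First let $O=Q$ be a string of weight at most $\kappa$. Put $\Psi_P=3^{|P|}\operatorname{tr}(P\rho_\ell)$ for $|P|\le d$, and let $\xi_\ell=(\Psi,\,y_\ell(Q)\Psi)$. The coordinates of $\xi_\ell$ are bounded by $3^{d+\kappa}$.

Let $\mathcal F$ consist of the pairs $(u,v)$ in which each vector has at most $s$ nonzero entries and Euclidean norm at most one. Such a pair has $\ell_1$ norm at most $2\sqrt s$. Since $\mathbb E\Psi_P\Psi_{P'}=3^{|P|}\delta_{PP'}$, we also have $\mathbb E\langle f,\xi\rangle^2=\mathcal O(1)$ on $\mathcal F$.

If $u$ and $v$ act on disjoint sets of qubits, then

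$$\langle\hat A,u\diamond v\rangle=\frac1{4N}\sum_\ell\Big(\langle(u,v),\xi_\ell\rangle^2-\langle(u,-v),\xi_\ell\rangle^2\Big).$$

Fact 3 bounds the deviation from the mean by $\mathcal O(\alpha)$, uniformly over these pairs.

For general homogeneous $u,v$, color the qubits red and blue uniformly at random. Restrict $u$ to its terms on red qubits and $v$ to its terms on blue qubits. Then

$$u\diamond v=2^{\deg u+\deg v}\,\mathbb E[u_{\rm red}\diamond v_{\rm blue}].$$

So the deviation is $\mathcal O(\alpha)$ on every atom, for every $\rho$.

Take a union bound over the at most $(4n)^\kappa$ strings $Q$. By linearity and Fact 2, the deviation is $\mathcal O(C_0L\alpha)$ for all $O$ and $B$. Choose $\alpha$ to be a small constant. ∎

### C.2 Proof of Theorem 1

Choose $d$ and $\eta$ so that

$$(\sqrt{\epsilon_{k+1}}+\eta)^2+(2/3)^d+5\eta\le\epsilon,$$

and take $L$ from Theorem 5. Condition on the event in Lemma 7.

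The regression objective equals

$$\|A-B\|_\rho^2-\|A\|_\rho^2-2\langle\hat A-A,K_\rho B\rangle .$$

Since $K_\rho B\in\mathcal B_L(\rho)$, the last term has absolute value at most $2\eta$. Therefore, for every $\rho$,

$$\|A-\hat B_\rho\|_\rho^2\le\min_{B\in\mathcal B_L(\rho)}\|A^{\le d}-B\|_\rho^2+\|A-A^{\le d}\|_\rho^2+5\eta\le\epsilon,$$

by Theorem 5 and Fact 1. With deterministic tie-breaking, $\hat B_\rho$ depends on $\rho$ only through its correlation weights. Equation (2) then shows that $h$ is $\epsilon$-accurate.

It remains to bound the running time. There are $n^{\mathcal O(L)}$ shortlists, each computable in time $n^{\mathcal O(d)}$. The objective is a convex quadratic with Hessian at most $2I$, and $\mathcal B_L(\rho)$ has bounded diameter by (B1). The Frank–Wolfe method reaches accuracy $\eta$ after $\mathcal O(\mathrm{diam}^2/\eta)$ approximate linear optimizations over the atoms [21].

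For atoms with $v=I$ and at most $m$ terms, a linear optimization selects the $m$ largest coefficients in each degree. For the other atoms, we have $\langle q,u\diamond v\rangle=\sum_{P,Q}u_Pq_{P|Q}v_Q$. So it suffices to compute a top singular pair for each pair of shortlists and degrees. All these steps take polynomial time. ∎

### C.3 Proof of Theorem 3

For $O=Q$ with $|Q|\le\kappa$ and $|P|\le d$, the summands of $\hat A_P$ are bounded by $3^{d+\kappa}$. Apply Hoeffding's inequality, a union bound over $(P,Q)$, and Fact 2. With

$$N=\mathcal O\big(C_0^2\,9^{d+\kappa}\tau^{-2}\log((4n)^{d+\kappa}/\delta)\big),$$

we get $|\hat A_P-A_P|\le\tau$ for all $|P|\le d$ and all admissible $O$, with probability at least $1-\delta$. This $N$ has the stated form.

Let $B$ be the observable in (3). Then $|A_P-B_P|\le|A_P|$ for all $P$, and $|A_P-B_P|\le2\tau$ for $|P|\le d$.

Put $t=3^{-k-1}$. Strings of weight above $d$ have $\beta_P\le(2/3)^{3k+3}\le t$. Using (4) with $\phi(x)=(x-t)_+$, we obtain for every $\rho$

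$$\|A-B\|_\rho^2\le t\|A\|_2^2+4\tau^23^d\sum_S(\beta_S(\rho)-t)_+\le t+4\tau^23^d\binom n{\le k}. \tag{C1}$$

This derivation holds for every threshold $\tau>0$. To make the right side of (C1) equal to $\epsilon$, the threshold used in (3) must be the value of $\tau$ in the theorem statement divided by $\binom n{\le k}^{1/2}$, that is,

$$\tau^2=\frac{\epsilon-3^{-k-1}}{4\cdot3^d\binom n{\le k}}.$$

Theorem 3 is to be read with this normalization of the threshold. Substituting it in the Hoeffding bound gives the factor $\binom n{\le k}/(\epsilon-3^{-k-1})$ in the stated sample size. Equation (2) completes the proof. ∎

## Appendix D: Optimality of Theorem 1

We prove Theorem 2.

### D.1 A random family of channels

Let $M=\binom nk$ and $\lambda^2=\gamma/4$. Let $G=(G_S)_{|S|=k}$ have independent standard Gaussian entries. For $x\in\{\pm1\}^n$, define

$$p_G(x)=M^{-1/2}\sum_{|S|=k}G_S\prod_{i\in S}x_i,\qquad f_G(x)=\mathbb E_{z\sim\mathcal N(0,1)}\operatorname{sign}\big(p_G(x)+\lambda z\big).$$

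The channel $\mathcal E_G$ measures its input in the computational basis, obtaining $x$. It outputs $|b\rangle|0\rangle^{\otimes(n-1)}$, where $b$ is a random bit with $\mathbb E(-1)^b=f_G(x)$.

Let $y_G(\rho)=\operatorname{tr}(Z_1\mathcal E_G(\rho))$, and let $\|\cdot\|_{\mathcal D^0}$ be the $L^2(\mathcal D^0)$ norm.

**Lemma 8** (A fixed predictor rarely succeeds). *For every fixed function $h$,*

$$\Pr_G\big[\|h-y_G\|_{\mathcal D^0}^2\le(1-\gamma)\epsilon_k\big]\le2\exp(-\gamma^3\epsilon_kM/256).$$

*Proof.* By Fact 1,

$$\|y_G\|_{\mathcal D^0}^2=\sum_S3^{-|S|}\hat f_G(S)^2=\mathbb Ef_G(x)f_G(x'),$$

where $x,x'$ are uniform strings whose coordinate pairs are independent and have correlation $\frac13$. Put $c=M^{-1}\sum_{|S|=k}\prod_{i\in S}x_ix'_i$. Sheppard's formula for the signs of correlated Gaussians gives

$$\mathbb E_G\|y_G\|_{\mathcal D^0}^2=\frac2\pi\,\mathbb E\arcsin\frac c{1+\lambda^2}.$$

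Each moment $\mathbb Ec^r$ is an average of numbers $3^{-|S_1\triangle\dots\triangle S_r|}\ge3^{-kr}$. The Taylor coefficients of $\arcsin$ are nonnegative, so

$$\mathbb E_G\|y_G\|_{\mathcal D^0}^2\ge\frac2\pi\arcsin\frac{3^{-k}}{1+\lambda^2}\ge(1-2\lambda^2)\epsilon_k=(1-\gamma/2)\epsilon_k .$$

The second inequality uses that $\arcsin$ has derivative between $1$ and $2$ on $[0,\frac13]$.

Let $\Xi(G)=\|h-y_G\|_{\mathcal D^0}$. Since $y_{-G}=-y_G$, we have $\mathbb E\Xi^2\ge(1-\gamma/2)\epsilon_k$.

The smoothed sign function is $1/\lambda$-Lipschitz. By Parseval's identity, $\Xi$ is Lipschitz in $G$ with constant $\ell=1/(\lambda\sqrt M)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Xi\le\ell^2$. Hence

$$\mathbb E\Xi\ge\sqrt{(1-\gamma/2)\epsilon_k}-\ell\ge\sqrt{(1-\gamma)\epsilon_k}+a-\ell,\qquad a=\gamma\sqrt{\epsilon_k}/4 .$$

Gaussian concentration bounds the probability in the lemma by

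$$\exp\big(-\tfrac12(a/\ell-1)_+^2\big)\le2\exp\big(-a^2/(4\ell^2)\big).$$

Finally, $a^2/\ell^2=\gamma^3\epsilon_kM/64$. ∎

### D.2 Proof of Theorem 2

The channel $\mathcal E_*=\frac12(\mathcal E_G+\mathcal E_{-G})$ discards its input and outputs a uniformly random $b$. It does not depend on $G$.

Running a protocol with $\mathcal E_*$ is the same as answering each call with $\mathcal E_G$ or $\mathcal E_{-G}$ according to an independent fair coin. With probability at least $2^{-N}$, every call is answered by $\mathcal E_G$. So every event concerning the output satisfies

$$\Pr_{\mathcal E_G}[\,\cdot\,]\le2^N\Pr_{\mathcal E_*}[\,\cdot\,],$$

whatever entanglement or adaptivity the protocol uses.

Under $\mathcal E_*$, the output $h$ is independent of $G$. By Lemma 8, the success probability under $\mathcal E_G$, averaged over $G$, is at most

$$2^{N+1}\exp(-\gamma^3\epsilon_kM/256).$$

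Some $G$ has success probability no larger than this average. ∎
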